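\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{How Well Can MICE Predict? Worst-Case Limits of the Smoothing Nugget on a Fixed Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MICE algorithm of Beck and Guillas chooses the runs of a computer simulator by a mutual information criterion with one tuning parameter, the smoothing nugget. We determine how much can be gained by tuning it. The setting is a fixed grid of $n$ points, a known correlation function and noise-free runs, and accuracy is measured by the integrated mean squared prediction error. No constant nugget is safe: on some high-dimensional grids, for every constant nugget, the error after $N$ runs exceeds that of the best four-point design by a factor of order $n/N$. This order is sharp, and for fixed $N$ a loss of order $n$ occurs already on an interval. A nugget that varies between runs does much better. On every grid it comes within a factor $1+\varepsilon$ of the best $k$-point design in $k\log^*k+O(k/\varepsilon)$ runs, where $\log^*$ is the iterated logarithm. A further high-dimensional example shows that no choice of nuggets improves the term $k\log^*k$, including its leading constant. All examples use squared-exponential or Mat\'ern correlation and a specified initial design.
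\end{abstract}

\section{Introduction}
An expensive simulator is commonly replaced by a Gaussian process (GP) emulator trained on a few runs \cite{SWMW}. The runs are often chosen one at a time. Active Learning MacKay (ALM) takes the input with the largest predictive variance, and Active Learning Cohn (ALC) takes the input that most reduces the integrated variance \cite{GL}. Krause, Singh and Guestrin \cite{KSG}, building on Caselton and Zidek \cite{CZ}, divide the predictive variance at a candidate by its variance given all other unselected candidates. Beck and Guillas \cite{BG} found this ratio unstable on irregular grids and added a smoothing nugget $\tau_s^2$ to the denominator. The result is MICE (Mutual Information for Computer Experiments), for which they recommend $\tau_s^2=1$.

MICE is intended for prediction, and the experiments in \cite{BG} measure prediction error. The near optimality theorem there concerns mutual information instead. This leaves open how close MICE can come to the best design for prediction when its nugget is well chosen.

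More is known for other rules. Vazquez and Bect \cite{VB} derived convergence rates for ALM from the theory of greedy approximation \cite{BCDDPW}. On a grid, minimizing the integrated variance is the column selection problem for Nystr\"om approximation in the trace norm. There, about $k/\varepsilon+k$ well-chosen columns come within a factor $1+\varepsilon$ of the best rank-$k$ approximation, and about $k/\varepsilon$ can be necessary \cite{GS,CETW}. The ALM rule can be distracted by outliers for a number of steps of order $n$ \cite{CETW}. Fornace and Lindsey \cite{FL} compare the ALC rule with determinantal sampling, and Mussmann \cite{M} bounds its approximation ratio in Bayesian linear regression. If the next point is drawn with probability proportional to its variance, then $k/\varepsilon+O(k\sqrt{\log k}+k\log(1/\varepsilon))$ steps suffice in expectation \cite{E}. We are not aware of a published bound of this kind, upper or lower, for MICE.

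We prove three results for a fixed grid, a known correlation function and noise-free runs. First, in the worst case over grids and initial designs, the best constant nugget is no better in order than ALM. Second, a nugget that changes between runs gives a guarantee that does not depend on the correlation function, the dimension or the grid. It can be implemented by capping the denominator of the criterion. Third, the number of runs in this guarantee is optimal to leading order in $k$ among all ways of choosing the nuggets.

Section \ref{sec:gp} sets out the model and the criterion. Section \ref{sec:main} states the three theorems, and Section \ref{sec:cost} compares costs. Section \ref{sec:concl} concludes, and the appendix contains the proofs.

\section{Gaussian process prediction on a grid}\label{sec:gp}
Let $X_G\subset\R^p$ be any set of $n$ points, called the grid. The simulator is modeled by a GP $Y$ with unknown constant mean, unit variance and known correlation function. Its correlation matrix $K$ on the grid is assumed positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Our examples use the squared-exponential (SE) correlation or the product Mat\'ern correlation with $\nu=5/2$, with all correlation lengths equal to one.

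For a nonempty set $S\subseteq X_G$ and a nugget $\tau^2\ge0$, the predictive variance is
\begin{equation}\label{eq:var}
\hat s^2_S(x;\tau^2)=\min\Big\{\Var\Big(Y(x)-\sum_{z\in S}c_zY(z)\Big)+\tau^2\sum_{z\in S}c_z^2\;:\;\sum_{z\in S}c_z=1\Big\}.
\end{equation}
This is the variational form of the formula used in \cite{BG}. We write $\hat s_S^2(x)$ when $\tau^2=0$.

\subsection{The prediction error of a design}
The total error of a design $X$, and the smallest total error with $k$ points, are
\[
E(X)=\sum_{x\in X_G}\hat s_X^2(x),\qquad \OPT_k=\min_{X\subseteq X_G,\ |X|=k}E(X).
\]
Thus $E(X)/n$ is the integrated mean squared prediction error over the grid. A predictor based on $k$ outputs has rank at most $k$, which gives the classical bound \cite{MW}
\begin{equation}\label{eq:tail}
\OPT_k\ge T_k:=\sum_{j>k}\lambda_j .
\end{equation}
We state upper bounds relative to $T_k$ and lower bounds relative to $\OPT_k$. In each case this is the stronger statement.

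\subsection{The MICE criterion}
Start from a nonempty initial design $X_0$. Let $X_t$ be the design after $t$ further runs, and put $E_t=E(X_t)$. MICE selects
\begin{equation}\label{eq:mice}
x_{t+1}\in\argmax_{x\in X_G\setminus X_t}\frac{\hat s^2_{X_t}(x)}{D_t(x)},
\qquad D_t(x)=\hat s^2_{X_G\setminus(X_t\cup\{x\})}(x;\tau_s^2).
\end{equation}
We call the ratio the score of $x$. Ties are broken arbitrarily, and a last remaining point is selected by default. A \emph{schedule} is any rule that chooses $\tau_s^2\ge0$ at each stage. It may use full knowledge of the problem.

If $m\ge1$ points other than $x$ remain unselected, then
\begin{equation}\label{eq:crude}
\tau_s^2/m\le D_t(x)\le 4+\tau_s^2/m .
\end{equation}
The lower bound is the Cauchy--Schwarz inequality, and the upper bound follows by taking equal weights in \eqref{eq:var}. There are finitely many designs, so on a given grid MICE makes only ALM choices once $\tau_s^2$ is large enough.

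\section{What the smoothing nugget can achieve}\label{sec:main}

\subsection{A limitation of every constant nugget}
A large nugget gives MICE the known weakness of ALM: it prefers isolated points to a large cluster with somewhat lower variance \cite{CETW,FL}. A small nugget fails for a reason particular to \eqref{eq:mice}. Consider two nearby points far from the rest of the grid. Once one of them is selected, it leaves the conditioning set of the other's denominator. The second point then has a very low score, even if it carries most of the remaining error. One grid can contain both traps.

For $\rho\ge1$, call a schedule \emph{$\rho$-bounded} if its largest nugget is at most $\rho$ times its smallest. Constant nuggets, including zero, are $1$-bounded.

\begin{theorem}\label{th:fixed}
Let $N\ge8$, $n\ge8N$ and $\rho\ge1$.
\begin{enumerate}
\item[(a)] For the SE or Mat\'ern-$5/2$ correlation, there are a grid of $n$ points in $[0,1]^n$ and a one-point initial design such that MICE, under every $\rho$-bounded schedule, has
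\[
E_N\ge\frac{n}{72N}\,\OPT_4 .
\]
\item[(b)] For the Mat\'ern-$5/2$ correlation, there are a grid of $n$ points in $[0,1]$ and a three-point initial design such that MICE, under every $\rho$-bounded schedule, has $E_N\ge c\,nN^{-6}\OPT_6$. Here $c>0$ is an absolute constant.
\item[(c)] For every correlation function, grid of $n$ points and initial design, MICE with a sufficiently large constant nugget has $E_N\le C_k(n/N)\,T_k$ for $1\le k\le N-2$. Here $C_k$ depends only on $k$.
\end{enumerate}
\end{theorem}

For fixed $k\ge4$ and $N\ge k+2$, parts (a) and (c) show that the worst-case ratio $E_N/\OPT_k$ under the best constant nugget has exact order $n/N$. The upper bound is attained by ALM choices, so tuning a constant nugget gains only a constant factor over ALM in the worst case. Part (b) shows that the linear growth in $n$ does not require a high dimension.

\subsection{A capped criterion}
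The second trap relies on a very large denominator. We therefore cap the denominator at the nugget:
\begin{equation}\label{eq:cap}
x_{t+1}\in\argmax_{x\in X_G\setminus X_t}\frac{\hat s^2_{X_t}(x)}{\min\{D_t(x),\tau_s^2\}} .
\end{equation}

\noindent\textbf{Capped MICE algorithm:}\\[3pt]
\fbox{\parbox{0.95\textwidth}{
\begin{itemize}
\item[] \textbf{Require:} grid $X_G$, matrix $K$, initial design $X_0$, integer $1\le k<n$, tolerance $0<\varepsilon\le1$
\item[] \textbf{Step 1.} Compute $T_k$ and set $t=0$
\item[] \textbf{Step 2.} If $E_t\le(1+\varepsilon)T_k$, stop
\item[] \textbf{Step 3.} Set $\tau_s^2=\min\{T_k,\,(E_t-T_k)/6\}/(k+1)$
\item[] \textbf{Step 4.} Add a point given by \eqref{eq:cap}, increase $t$ by one, and return to Step 2
\item[] \textbf{Output:} the design $X_t$
\end{itemize}}}
\medskip

This algorithm can be realized by the original criterion with a schedule. The maximum in \eqref{eq:cap} is the larger of the maximum in \eqref{eq:mice} and $\max_x\hat s^2_{X_t}(x)/\tau_s^2$. If the first is larger, every MICE choice solves \eqref{eq:cap}. Otherwise every ALM choice does, and MICE makes such a choice when given a large enough nugget for that stage.

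\subsection{Near optimality for prediction}
Let $\log^*k$ be the number of times the natural logarithm must be applied to $k$ to reach a value of at most one.

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that the following holds for every correlation function, grid and initial design, and every $1\le k<n$.
\begin{enumerate}
\item[(a)] For $0<\varepsilon\le1$, capped MICE reaches $E_t\le(1+\varepsilon)T_k$ within $k\log^*k+Ck/\varepsilon$ runs. The same therefore holds for criterion \eqref{eq:mice} with a suitable schedule.
\item[(b)] Criterion \eqref{eq:mice} with a constant nugget $\tau_s^2\ge\max\{1,T_k/(k+1)\}$ reaches $E_t\le35(k+1)\tau_s^2$ within $k\log^*k+Ck$ runs.
\end{enumerate}
\end{theorem}

The proof rests on two observations. The logarithm of the score is a lower bound on twice the information that a run gives about a noisy copy of the whole field. Also, the capped denominators are controlled by ridge leverage scores \cite{AM}, so their sum is bounded in terms of the spectrum. As long as the error is large, some run must therefore be informative. Bounding a product of greedy gains by a determinant is a standard device \cite{SKKS,DPW}.

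Part (b) identifies a regime in which a constant nugget is enough. If the grid is so fine that $T_k\ge k+1$, the choice $\tau_s^2=T_k/(k+1)$ comes within a factor $35$ of $\OPT_k$. Otherwise, the default $\tau_s^2=1$ of \cite{BG} reaches an integrated error of at most $35(k+1)/n$. The large losses in Theorem \ref{th:fixed} occur when a much smaller error than this is attainable.

\subsection{A lower bound for every schedule}
The iterated logarithm cannot be removed by a better analysis or by better tuning.

\begin{theorem}\label{th:lower}
Consider the SE or Mat\'ern-$5/2$ correlation, and let $k\to\infty$. There are a grid of $n=O(k^2)$ points in $[0,1]^n$, an initial design of $o(k)$ points, and an integer $N\ge(1-o(1))\,k\log^*k$ such that MICE, under every schedule, has
\[
E_N\ge\frac{(\log^*k)^2}{16}\,\OPT_k .
\]
\end{theorem}

In this example all denominators are comparable, whatever the nugget. MICE is led through about $\log^*k$ orthogonal bases, each of about $k$ weak measurements. Each basis leaves an uneven posterior covariance that makes the next one attractive. Mussmann \cite{M} used a single round of coordinate vectors against Hadamard vectors, with geometrically varying prior variances, to mislead a different greedy rule.

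\section{Computational cost}\label{sec:cost}
Criterion \eqref{eq:cap} uses the same numerators and denominators as \eqref{eq:mice}, and $E_t$ is the sum of the numerators. The implementation in \cite{BG} inverts one matrix at each stage, so changing the nugget adds no factorization. Computing $T_k$ takes one eigendecomposition, of cost $O(n^3)$. Table \ref{tab} summarizes the cost in simulator runs.

\begin{table}[!ht]
\centering
\caption{Runs needed to come within a fixed factor greater than one of $\OPT_k$, in the worst case over correlation functions, dimensions, grids and initial designs.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Choice of nugget & Number of runs & Source\\
\hline
Best constant value & of order $n$, for fixed $k\ge4$ as $n\to\infty$ & Theorem \ref{th:fixed}\\
Best schedule & $(1+o(1))\,k\log^*k$ as $k\to\infty$, over all $n$ & Theorems \ref{th:upper} and \ref{th:lower}\\
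\hline
\end{tabular}
\end{table}

The criterion is a simple one-step rule, and this has a price. Selection methods based on volume sampling need only $O(k/\varepsilon)$ points \cite{GS}. Theorem \ref{th:lower} shows that no tuning of MICE matches that count.

\section{Conclusion}\label{sec:concl}
On a fixed grid with known correlation, the worst-case behavior of MICE depends on whether the smoothing nugget may vary. A constant nugget can require a fixed fraction of the grid to approach the accuracy of four well-chosen runs. A varying nugget, or a capped denominator, comes within any fixed factor of the best $k$-point design in $(1+o(1))k\log^*k$ runs, and no schedule does better in general.

These are worst-case statements about the error under the GP model. The grids in the examples are clustered by design, so the results do not conflict with the good performance reported in \cite{BG}. We have not tested the capped criterion numerically. We have also not treated re-estimation of the correlation lengths or resampling of the grid, both of which are used in \cite{BG}. The exact dependence on $N$ in Theorem \ref{th:fixed}(b) remains open, as does the need for the iterated logarithm in a fixed dimension.

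\section*{Appendix. Proofs}
We write $\gamma=\tau_s^2$ and $v(x,z)=\Var(Y(x)-Y(z))$. The first lemma is a form of the familiar flat limit \cite{DF}. It allows us to build examples from arbitrary Gaussian vectors.

\begin{lemma}\label{lem:embed}
Let $(Z_1,\dots,Z_n)$ be a Gaussian vector with positive definite covariance. For the SE or Mat\'ern-$5/2$ correlation, there are distinct points $x_1,\dots,x_n\in[0,1]^n$ and $\kappa>0$ with the following property. Each variance \eqref{eq:var} for $Y$ with nugget $\kappa\gamma$ lies between $\kappa$ and $2\kappa$ times the corresponding variance for $Z$ with nugget $\gamma$, for all $\gamma\ge0$.
\end{lemma}

\noindent{\em Proof.}
Choose $p_i\in\R^n$ with $p_i^Tp_j=\operatorname{Cov}(Z_i,Z_j)$, and put $x_i=(\frac12,\dots,\frac12)+\delta p_i$. Both correlations equal $1-a|x-x'|^2+o(|x-x'|^2)$ for some $a>0$. Hence, uniformly over vectors $c$ with $\sum_i c_i=0$,
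\[
\Var\sum_i c_iY(x_i)=2a\delta^2\Var\sum_i c_iZ_i+o(\delta^2)|c|^2\qquad(\delta\to0).
\]
Take $\kappa=\frac32a\delta^2$. By positive definiteness, for small $\delta$ the left side lies between $\kappa$ and $2\kappa$ times $\Var\sum_i c_iZ_i$. Only combinations with coefficient sum zero occur in \eqref{eq:var}.\eop

\begin{lemma}\label{lem:traps}
Let $n\ge8N$. Suppose the grid contains four disjoint sets: clusters $A$ and $B$ with at least $3n/8$ points each, a set of $N$ decoys, and a pair $\{z,z'\}$. Suppose $X_0$ contains exactly one point of these sets, and that this point is in $A$. Assume that for some $V,W>0$:
\begin{enumerate}
\item[(i)] $\hat s^2_{X_G\setminus\{x\}}(x)\ge V$ and $v(x,a)\le W$ for every decoy $x$ and every $a\in A$;
\item[(ii)] $\hat s^2_{X_0}(b)\le V/6$ for every $b\in B$;
\item[(iii)] $v(z,z')<\dfrac{V}{5\rho W}\,\hat s^2_{X_G\setminus\{z,z'\}}(x)$ for $x\in\{z,z'\}$.
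\end{enumerate}
Then, under every $\rho$-bounded schedule, the MICE design $X_N$ misses all of $B$ or misses a point of the pair.
\end{lemma}

\noindent{\em Proof.}
Put $g=\gamma/n$. At each stage $t<N$, some decoy and at least $n/4$ points of $A$ are unselected. Equal weights on these points of $A$ show that the decoy has denominator at most $W+4g$. Its score is thus at least $V/(W+4g)$.

Suppose $g\ge W$ at every stage. Then the decoy has score at least $V/(5g)$. By (ii) and \eqref{eq:crude}, points of $B$ have score at most $V/(6g)$, so none is selected.

Otherwise $g<\rho W$ at every stage, and the decoy has score at least $V/(5\rho W)$. Once one point of the pair is selected, the other point $x$ has numerator at most $v(z,z')$ and denominator at least $\hat s^2_{X_G\setminus\{z,z'\}}(x)$. By (iii) it is not selected.\eop

\noindent{\em Proof.} [Theorem \ref{th:fixed}]
\emph{Part (a).} Take $N$ decoys and a pair, and divide the other indices as evenly as possible between $A$ and $B$. Each cluster then has at least $3n/8$ members. With independent standard normal variables $\theta,\zeta,\xi_x$, set
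\[
Z_x=\begin{cases}
\xi_x/\sqrt n, & x\in A,\\
\theta+\xi_x/\sqrt n, & x\in B,\\
\sqrt{13}\,\xi_x, & x\text{ a decoy},\\
\sqrt{42\rho n}\,\zeta+\sqrt n\,\xi_x, & x\in\{z,z'\}.
\end{cases}
\]
Apply Lemma \ref{lem:embed}, measure variances in units of $\kappa$, and let $X_0$ be one point of $A$. Lemma \ref{lem:traps} applies with $V=13$ and $W=27$, because
\[
2(13+1/n)\le27,\qquad 2(1+2/n)\le\tfrac{13}{6},\qquad 4n<\tfrac{13}{135\rho}\cdot42\rho n .
\]
If $X_N$ misses $B$, each point of $B$ has variance at least $1$. If it misses a point of the pair, that point has variance at least $n$. In both cases $E_N\ge3n/8$. The design made of the pair and one point from each cluster has error at most $2\,(2+N(13+1/n))\le27N$. The ratio is at least $n/(72N)$.

\emph{Part (b).} The Mat\'ern-$5/2$ spectral density is comparable to $(1+\omega^2)^{-3}$. So its reproducing kernel Hilbert space is $H^3(\R)$, with an equivalent norm, and
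\begin{equation}\label{eq:test}
\hat s^2_S(x)\ge c_0f(x)^2/\|f\|_{H^3}^2\quad\text{for every nonzero }f\in H^3(\R)\text{ vanishing on }S.
\end{equation}
There are constants $c_1,C_1>0$ such that, for points in $[0,1]$,
\[
\hat s^2_S(x)\ge c_1\operatorname{dist}(x,S)^5,\qquad v(x,x')\le C_1|x-x'|^2,\qquad \hat s^2_S(x)\le C_1L^5 .
\]
The last bound applies when $x$ and three points $y_0,y_1,y_2$ of $S$ lie in an interval of length $L$. The first bound follows from \eqref{eq:test} with a rescaled bump function, and the second from mean square differentiability. For the third, the error of quadratic interpolation is
\[
(x-y_1)(x-y_2)\big(Y[y_1,y_2,x]-Y[y_0,y_1,y_2]\big).
\]
Each divided difference is a weighted average of $Y''/2$ over the interval, and $\Var(Y''(s)-Y''(s'))=O(|s-s'|)$.

Fix $0<\alpha\le1/4$ with $C_1(4\alpha)^5\le c_1/6$. Put
\[
h^2=\frac1{\rho nN^2},\qquad \delta^2=\frac{c_2h^3}{\rho N^2}=c_2nh^5 ,
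\]
where $c_2>0$ is a small absolute constant. Let $X_0=\{0,\alpha h,2\alpha h\}$. Place the decoys at $2h,3h,\dots,(N+1)h$, all of which are at most $1/4$, and the pair at $1-\delta$ and $1$. Complete the grid with clusters of nearly equal size,
\[
0\in A\subset[0,\eta],\qquad B\subset[3\alpha h,3\alpha h+\eta],
\]
where $0<\eta\le\alpha h/2$ and $n\eta^2\le h^5$. Since $n\ge64$, each has at least $3n/8$ points.

Conditions (i) and (ii) of Lemma \ref{lem:traps} hold with $V=c_1h^5$ and $W=C_1(2Nh)^2$. For small $c_2$, the pair is at distance at least $1/2$ from the rest of the grid. The right side of (iii) is then at least a constant times $h^3/(\rho N^2)$, so (iii) also holds for small $c_2$.

If $X_N$ misses $B$, then $E_N\ge\frac38nc_1(\alpha h)^5$. Suppose it misses a point $z'$ of the pair. Apply \eqref{eq:test} to $f(x)=(x-z)\chi(x)$, where $\chi$ is a fixed smooth function that equals one on $[3/4,1]$ and is supported in $[1/2,2]$. This bounds $E_N$ below by a constant times $\delta^2$. In both cases $E_N\ge c_3nh^5$ for an absolute $c_3>0$. The six-point design made of $X_0$, the pair and one point of $B$ has error at most $NC_1(2Nh)^5+nC_1\eta^2\le33C_1N^6h^5$. This proves (b).

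\emph{Part (c).} By \eqref{eq:crude} it suffices to treat ALM. We use two results of Binev et al.\ \cite{BCDDPW}. Let $F$ be a compact subset of a Hilbert space, with Kolmogorov widths $d_j$. Repeatedly select an element of $F$ farthest from the span of those already selected, and let $\sigma_j$ be the largest distance after $j$ selections. Then $\sigma_j\le2^{j+1}d_j/\sqrt3$. Moreover, if $d_0\le M$ and $d_j\le Mj^{-1/2}$ for all $j\ge1$, then $\sigma_j\le C'Mj^{-1/2}$ for an absolute constant $C'$.

Started at any stage, ALM is this procedure applied to the current prediction errors, viewed as elements of $L^2$. By \eqref{eq:R} below, the eigenvalues of their Gram matrix beyond the first $k+1$ sum to at most $T_k$. Since $d_j^2$ is at most the $(j+1)$-th eigenvalue, $d_j^2\le T_k/(j-k)$ for $j>k$. By the first result, all variances after $k+1$ runs are at most $4^{k+2}T_k$. From that stage on, the second result applies with $M^2=O_k(T_k)$. All variances after $N\ge k+2$ runs are therefore at most $C_kT_k/N$. Summing over the grid proves (c).\eop

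To prepare for Theorem \ref{th:upper}, put $r=k+1$. Let $R_t$ be the covariance matrix of the prediction errors on the grid under design $X_t$, so that $E_t=\operatorname{tr}R_t$. As usual, $R_t$ and the variances \eqref{eq:var} are limits, as $M\to\infty$, of conditional covariances for a centered Gaussian vector with covariance $K^M=K+M\mathbf 1\mathbf 1^T$. In this representation a nugget is the variance of independent observation noise. Since $\lambda_{j+1}(K^M)\le\lambda_j$, passing to the limit gives
\begin{equation}\label{eq:R}
R_t-R_{t+1}\succeq0,\qquad\operatorname{rank}(R_t-R_{t+1})\le1,\qquad\sum_{j>r}\lambda_j(R_t)\le T_k
\end{equation}
for any sequence of runs. For $\gamma>0$, define $\Phi_t=\ln\det(I+R_t/\gamma)\ge0$.

\begin{lemma}\label{lem:drop}
Suppose that at least two points are unselected. Let $x_{t+1}$ be chosen by \eqref{eq:cap} and put $\omega=1$, or let it be chosen by \eqref{eq:mice} with $\gamma\ge1$ and put $\omega=5$. Then, with the nugget $\gamma$ of this stage in both potentials,
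\[
\frac{E_t-E_{t+1}}{\gamma}\ \ge\ \Phi_t-\Phi_{t+1}\ \ge\ \ln\frac{E_t}{\omega\,(T_k+3r\gamma)} .
\]
\end{lemma}

\noindent{\em Proof.}
The ordered eigenvalues of $R_t$ decrease with $t$, and $\lambda\mapsto\gamma\ln(1+\lambda/\gamma)$ is $1$-Lipschitz. This gives the first inequality. For the second, we prove \eqref{eq:info} and \eqref{eq:sum} below for the covariance $K^M$ and let $M\to\infty$.

Let $\tilde Y$ be the field on the whole grid plus independent noise of variance $\gamma$. Let $Y_t$ be the outputs on $X_t$, and put $x=x_{t+1}$. Computing the mutual information between $Y(x)$ and $\tilde Y$ given $Y_t$ in both orders yields
\begin{equation}\label{eq:info}
\Phi_t-\Phi_{t+1}=\ln\frac{\Var(Y(x)\mid Y_t)}{\Var(Y(x)\mid Y_t,\tilde Y)}\ge\ln\frac{\hat s^2_{X_t}(x)}{\min\{D_t(x),\gamma\}} .
\end{equation}
The inequality holds because $\tilde Y$ includes both the noisy observations that define $D_t(x)$ and a noisy observation at $x$.

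Next let $U=X_G\setminus X_t$, and let $\ell_x$, $x\in U$, be the diagonal entries of $H=K^M_U(K^M_U+\gamma I)^{-1}$. The partitioned inverse formula gives $\ell_x=1-\gamma/(D_t(x)+\gamma)$, that is, $D_t(x)/\gamma=\ell_x/(1-\ell_x)$. Define $\psi(\ell)=\ell/(1-\ell)$ for $\ell\le\frac12$ and $\psi(\ell)=4\ell-1$ for $\ell\ge\frac12$. On $[0,1)$ this function is convex and satisfies
\[
\min\Big\{\frac{\ell}{1-\ell},1\Big\}\le\psi(\ell)\le\min\Big\{\frac{\ell}{1-\ell},3\Big\}.
\]
Jensen's inequality and eigenvalue interlacing give
\begin{equation}\label{eq:sum}
\sum_{x\in U}\min\{D_t(x),\gamma\}\le\gamma\operatorname{tr}\psi(H)\le\sum_j\min\{\lambda_j(K_U^M),3\gamma\}\le3r\gamma+T_k .
\end{equation}
The numerators sum to $E_t$, so the largest capped score is at least $E_t/(T_k+3r\gamma)$. With \eqref{eq:info}, this settles the case $\omega=1$.

If $\gamma\ge1$, then \eqref{eq:crude} gives $D_t(x)\le5\min\{D_t(x),\gamma\}$. So the largest score in \eqref{eq:mice} is at least $E_t/(5(T_k+3r\gamma))$. The capped score of the selected point is no smaller, and \eqref{eq:info} applies again.\eop

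\noindent{\em Proof.} [Theorem \ref{th:upper}]
The error is zero once the grid is exhausted, so we may assume that this does not happen. In case (a) put $T=T_k$ and $\omega=1$. In case (b) put $T=r\gamma\ge T_k$ and $\omega=5$. Write $e_t=E_t/T$, which is nonincreasing.

\emph{Step 1: a constant factor.} We claim that $e_t\le7\omega$ for some $t\le N_1:=(r+1)\log^*r+49r$. Suppose not. Then in both cases $\gamma=T/r$ throughout these stages, and Lemma \ref{lem:drop} gives
\begin{equation}\label{eq:drop}
\Phi_t-\Phi_{t+1}\ge\ln\frac{e_t}{4\omega}\ge\ln\frac{e_t}{20}.
\end{equation}
Fix $t$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $R_t/\gamma$. Put
\[
w_j=\frac{1+\mu_j}{r},\qquad B_i=1+\sum_{j=i+1}^{r}w_j\quad(0\le i\le r).
\]
By \eqref{eq:R}, $\Phi_t\le r+\sum_{j\le r}\ln(rw_j)$. The matrix $R_t-R_{t+i}$ has rank at most $i$, so $e_{t+i}\ge r^{-1}\sum_{j>i}\mu_j$. Hence $B_i\le2+e_{t+i}\le2e_{t+i}$. Summing \eqref{eq:drop} over $r$ runs and using concavity of the logarithm,
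\[
\Phi_{t+r}\le r(1+\ln40)+\sum_{j=1}^r\ln\frac{rw_j}{B_{j-1}}\le 5r+r\ln\sum_{j=1}^r\frac{w_j}{B_{j-1}} .
\]
Each term $w_j/B_{j-1}=1-B_j/B_{j-1}$ is at most $1$ and at most $\ln(B_{j-1}/B_j)$. Since $B_r=1$, we obtain
\begin{equation}\label{eq:window}
\Phi_{t+r}\le r(5+\ln a)\qquad\text{whenever }a\ge\min\{r,\ln(2e_t)\}.
\end{equation}

Put $\varphi=5+\ln a$ and make $\lceil r/\varphi\rceil$ more runs, arriving at stage $t'$. By \eqref{eq:drop}, monotonicity of $e_t$, and $\Phi_{t'}\ge0$, we have $\ln(e_{t'}/20)\le\varphi^2$. Thus $\ln(2e_{t'})\le(6+\ln a)^2$. So a round of at most $r+1+r/\varphi$ runs replaces an admissible value $a$ in \eqref{eq:window} by $(6+\ln a)^2$.

Start with $a=r$, write $a=9b^2$, and perform rounds as long as $\ln b\ge9$. Each round replaces $b$ by $(6+\ln9+2\ln b)/3\le\ln b$, so there are at most $\log^*r$ rounds. Also $\varphi\ge\ln b$, and $\ln b$ is at least halved in each round. The sum of $1/\varphi$ over the rounds is therefore at most $2/9$, and the rounds use at most $(r+1)\log^*r+r$ runs.

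Afterwards $a\le9\exp(18)$, so by \eqref{eq:window} another $r$ runs give $\Phi\le26r$. After $47r$ further runs, \eqref{eq:drop} gives $\ln(e_t/(4\omega))\le26/47<\ln(7/4)$. This contradiction proves the claim. Since $N_1=k\log^*k+O(k)$, it also proves (b).

\emph{Step 2: the factor $1+\varepsilon$.} In case (a), let $y_t=e_t-1$. While $\varepsilon<y_t\le6$, the algorithm uses $\gamma=y_tT/(6r)$. Lemma \ref{lem:drop} and the inequality $\ln u\ge1-1/u$ give
\[
y_t-y_{t+1}\ge\frac{y_t}{6r}\ln\frac{1+y_t}{1+y_t/2}\ge\frac{y_t}{6r}\cdot\frac{y_t}{2(1+y_t)}\ge\frac{y_t^2}{84r}.
\]
So $1/y_t$ increases by at least $1/(84r)$ per run while $y_t$ stays positive. The algorithm stops within $\lceil84r/\varepsilon\rceil$ runs after Step 1.\eop

\noindent{\em Proof.} [Theorem \ref{th:lower}]
We construct a Gaussian vector $Z$, estimate the variances \eqref{eq:var} for it, and then apply Lemma \ref{lem:embed}. Throughout, $k$ is large, $\Lambda=\log^*k$ and $m=\lceil k/\Lambda\rceil$.

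\emph{Step 1: scales.} Form an increasing sequence of powers of two. Start with the least one that is at least $\Lambda$, and follow each term $L$ by the least one that is at least $600\Lambda L^{L+1}$. List the terms not exceeding $k^{1/4}$ in decreasing order as $L_1>\dots>L_{J+1}$. Consecutive terms $L<L'$ satisfy $L'\ge\exp(L)$ and $L'^{\,3}\le\exp(L^3)$. It follows that
\[
\Lambda-\log^*\Lambda-O(1)\le J\le\Lambda .
\]
Also $\prod_gL_g\le L_1^2\le\sqrt k$. Let $d=Q\prod_gL_g$ be the largest multiple of $\prod_gL_g$ not exceeding $k-m$. Then $d=(1-o(1))k$ and $m\le d\le m\Lambda$. We take $N=Jd$.

Identify $\R^d$ with $\R^{L_1}\otimes\dots\otimes\R^{L_{J+1}}\otimes\R^Q$. Let $\Pi_{g,i}$ be the orthogonal projection onto coordinate $i$ of factor $g$, and put
\[
\Sigma_g=\sum_{i=1}^{L_g}L_g^{\,i+1}\,\Pi_{g,i}.
\]
All these matrices commute, and
\begin{equation}\label{eq:scales}
\Sigma_g^{-1}\preceq L_g^{-2}I\quad(g\le J+1),\qquad \Sigma_{g+1}^{-1}\succeq\frac{600\Lambda}{L_g}I\quad(g\le J).
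\end{equation}
For $g\le J+1$, let $F_g$ be the orthonormal product basis that uses normalized Hadamard columns in factors $1,\dots,g-1$ and coordinate vectors in the others. For $g\le J$, each $f\in F_g$ is an eigenvector of $\Sigma_{g+1}$. It lies in the range of exactly one $\Pi_{g,i}$, and we call $i$ its level. If $f\in F_h$ with $h>g$, then $|\Pi_{g,i}f|^2=1/L_g$ for every $i$.

\emph{Step 2: the Gaussian vector.} Let $\lambda=\|\Sigma_1\|$. Take independent variables $\theta\sim\mathcal N(0,\Sigma_1)$, $\zeta_1,\dots,\zeta_m\sim\mathcal N(0,\lambda)$ and $\xi_x\sim\mathcal N(0,1)$. The indices are divided into $m$ groups. Group $j$ has a center with value $\zeta_j$, and the centers form $X_0$. Every other index $x$ in group $j$ has a vector $u_x\in\R^d$ with $|u_x|\le1$, and
\[
Z_x=\zeta_j+u_x^T\theta+\xi_x .
\]
These indices are of two kinds.
\begin{itemize}
\item For each $g\le J$ and $f\in F_g$, group $1$ has a \emph{decoy of generation $g$} with $u_x=\Sigma_{g+1}^{-1/2}f$. This is a multiple of $f$, and the decoy has the level of $f$.
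\item The \emph{bulk} consists of $J+2$ layers. Each layer has one index for each group and each vector $\pm f$ with $f\in F_{J+1}$.
\end{itemize}
The covariance of $Z$ is positive definite. There are $n=m+Jd+2dm(J+2)=O(k^2)$ indices, and at least half are in the bulk.

Suppose a design $X$ contains the centers. Subtracting from each other output the value at its center leaves a linear regression on $\theta$ that is independent of the centers. The weights of the resulting conditional mean sum to one. Hence, for $x\notin X$,
\begin{equation}\label{eq:post}
\hat s^2_X(x)=1+u_x^TP^{-1}u_x,\qquad P=\Sigma_1^{-1}+\sum_{z\in X\setminus X_0}u_zu_z^T .
\end{equation}

\emph{Step 3: the denominators.} Suppose $X_t$ contains no bulk point. We show that any two denominators differ by a factor of at most $24\Lambda$, for every $\gamma\ge0$. Put
\[
n_1=2dm(J+1),\qquad q=\frac{1+\gamma}{n_1},\qquad \Delta=1+\min\{2dq,\ 2\lambda+q\}.
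\]
Given a candidate $x$, take $J+1$ layers not containing it. They have $n_1$ points. Their vectors sum to zero within each group and satisfy $\sum_z u_zu_z^T=(n_1/d)I$. Equal weights on these points give $D_t(x)\le1+2\lambda+q$. The weights
\[
c_z=\frac m{n_1}\mathbf 1\{z\text{ is in the group of }x\}+\frac d{n_1}u_x^Tu_z
\]
sum to one, cancel $\theta$ and every $\zeta_j$, and have $|c|^2\le2d/n_1$. They give $D_t(x)\le1+2dq$. Thus $D_t(x)\le\Delta$.

Conversely, take any admissible weights $c$, and let $w$ be their sum over the group of $x$. The objective in \eqref{eq:var} is at least $1+\lambda(1-w)^2+(1+\gamma)|c|^2$. Each group has at most $3n_1/m$ members, so $|c|^2\ge\max\{1,mw^2\}/(3n_1)$. If $w\le\frac12$, the objective is at least $1+\lambda/4+q/3$. If $w>\frac12$, it is at least $1+mq/12$. Since $d\le m\Lambda$, both cases give $D_t(x)\ge\Delta/(24\Lambda)$.

\emph{Step 4: the order of selection.} We show by induction that MICE, on the grid given by Lemma \ref{lem:embed}, selects the decoys first. It takes the generations in increasing order, and the levels within each generation in decreasing order.

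Suppose it has done so up to stage $t<N$. Let $(g,i)$ be the first generation and level with an unselected decoy, and write $L=L_g$. A complete generation $h$ contributes $\Sigma_{h+1}^{-1}$ to $P$. So $P$ equals $\sum_{h\le g}\Sigma_h^{-1}$ plus the contributions of the selected decoys of generation $g$.

Consider an unselected decoy $x$ at $(g,i)$, with basis vector $f$. This vector is orthogonal to those of the selected decoys of generation $g$. Therefore
\[
f^TPf\le L^{-i-1}+\sum_{h<g}L_h^{-2}\le2L^{-i-1}.
\]
Using $f^TP^{-1}f\ge1/(f^TPf)$, together with \eqref{eq:scales} and \eqref{eq:post}, we get
\begin{equation}\label{eq:high}
\hat s^2_{X_t}(x)\ge\frac{600\Lambda}{L}\cdot\frac{L^{i+1}}2=300\Lambda L^i .
\end{equation}

The levels above $i$ are complete, so $P\succeq\Sigma_g^{-1}+\sum_{j>i}\Pi_{g,j}\Sigma_{g+1}^{-1}$. By \eqref{eq:scales} this implies
\[
P^{-1}\preceq L^{i+1}\Pi_{g,i}+L^iI .
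\]
A candidate $x'$ that is not a decoy at $(g,i)$ belongs to a lower level, a later generation or the bulk. In each case $|\Pi_{g,i}u_{x'}|^2\le1/L$, and hence
\begin{equation}\label{eq:low}
\hat s^2_{X_t}(x')\le1+2L^i\le3L^i .
\end{equation}
The numerators in \eqref{eq:high} and \eqref{eq:low} differ by a factor of at least $100\Lambda$. The denominators differ by a factor of at most $24\Lambda$. Lemma \ref{lem:embed} changes a ratio of two scores by a factor of at most $4$. Since $100>4\cdot24$, MICE selects a decoy at $(g,i)$, whatever the nugget. This completes the induction.

\emph{Step 5: the errors.} After $N$ runs,
\[
P=\sum_{h\le J+1}\Sigma_h^{-1}\preceq2L_{J+1}^{-2}I\preceq2\Lambda^{-2}I .
\]
Every bulk point then has variance at least $\Lambda^2/2$, so the error for $Z$ is at least $n\Lambda^2/4$. Now take the centers and one bulk point for each $f\in F_{J+1}$. This design has $m+d\le k$ points and $P\succeq I$, so its error for $Z$ is at most $2n$. Lemma \ref{lem:embed} changes the ratio of the two errors by a factor of at most $2$. Hence $E_N\ge\Lambda^2\OPT_k/16$.\eop

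\end{document}
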